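# Limits of Online Page Migration on Ring Networks in Uniform Model

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how far deterministic page migration with a page of unit size can be improved on ring networks. The 3.326-competitive algorithm TriAct of Khorramian and Matsubayashi has three actions: stay, migrate to the previous request, or migrate to the current request. It chooses among them using only the distances among these three nodes. We show that the best competitive ratio over all rings for algorithms of this form is exactly $\rho\approx3.249$, the largest root of $\rho^3-\rho^2-11\rho+12=0$. If the same three actions may be chosen using the entire history, we prove a lower bound of 3.174. For arbitrary deterministic algorithms, we construct a weighted 16-node ring that raises the lower bound from 3.1213 to 3.139.

## 1 Introduction

In page migration, one node of a network, the server, keeps a page of size $D$, and nodes request access to it one at a time. A request costs its distance from the server. The page may then be moved, at $D$ times the distance traveled. An online algorithm tries to keep the total cost small without knowing future requests. We consider deterministic algorithms on ring networks in the uniform model, $D=1$.

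Black and Sleator (1989) introduced the problem and showed that the optimal competitive ratio is 3 on trees and uniform networks. On general networks, Bienkowski, Byrka, and Mucha (2019) gave a 4-competitive algorithm. For $D=1$, Chrobak et al. (1997) proved that 3 is achievable on three points but not in general. Matsubayashi (2008) obtained an upper bound of $2+\sqrt2$ and a lower bound of 3.1639 for general networks, and a lower bound of 3.1213 for rings. Khorramian and Matsubayashi (2016) designed TriAct for rings and proved that its ratio is about 3.326. Their tight example applies to TriAct alone, so it leaves open what a different choice among the same actions can achieve.

Our contribution is to answer this question and to bound what more general algorithms can gain. Call an algorithm a *three-action algorithm* if it always stays or migrates to one of the last two requests. Call it a *distance rule* if, in addition, its choice on a given ring depends only on the distances among the server and these two requests. For $D=1$ we prove the following.

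- The optimal ratio of distance rules over all rings is exactly $\rho\approx3.249$. The lower bound holds already on rings with equal edge lengths (Theorems 1 and 2).
- On a certain ring with equal edge lengths, no three-action algorithm has a ratio below 3.174 (Theorem 3).
- On a certain weighted ring with 16 nodes, no deterministic algorithm has a ratio below 3.139 (Theorem 4).

Several ingredients come from earlier work. Our algorithm keeps Cases A–C of TriAct and the two-part form of its analysis, with new decision regions and a new potential function. The lower bounds use phases that end with repeated requests at one node, following Chrobak et al. (1997) and Matsubayashi (2008), whose adversaries also exploit the two routes around a ring. Bounding algorithms with little memory through costly cycles of configurations is also a known method. Pacut et al. (2021) apply it to page migration on two nodes.

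Section 2 fixes the notation. Section 3 presents our distance rule, and Section 4 proves its optimality. Section 5 treats the two larger classes, and Section 6 concludes. Numerical values are collected in Appendix A.

## 2 Preliminaries

A ring is a finite cycle with positive edge lengths and shortest-path distance $d$. Given an initial server $s_0$ and requests $r_1,\dots,r_n$, an online algorithm chooses each node $s_i$ after seeing $r_1,\dots,r_i$, and pays $\sum_i\big(d(s_{i-1},r_i)+d(s_{i-1},s_i)\big)$. It is $c$-competitive if this cost is at most $c$ times that of an optimal offline algorithm $OPT$, plus a constant independent of the requests.

We set $r_0=s_0$. When discussing one request, we abbreviate
$$s=s_{i-1},\quad r=r_{i-1},\quad q=r_i,\qquad x=d(s,r),\quad y=d(s,q),\quad z=d(r,q).$$
A three-action algorithm has $s_i\in\{s,r,q\}$, and a distance rule selects the action as a function of $(x,y,z)$. Except in Theorem 4, the ring is scaled to length 2.

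In the lower bounds, an adversary issues the requests and serves them with its own server. Since it can simulate the online algorithm, it may choose its own migrations in hindsight. For a target ratio $c$, the *balance* of a play is $c$ times the adversary's cost minus the online cost.

An adversary whose server is at $t$ can *finish at $t$*: it requests $t$ one or more times, until the online server is at $t$. This costs the adversary nothing, and costs an online algorithm located at $s$ at least $2d(s,t)$. We may assume that the process ends, since otherwise the algorithm is not competitive. Afterwards both servers and the last request coincide, and we call such a configuration *trivial*. A *phase* leads from one trivial configuration to another.

## 3 Design and Analysis of Algorithm

For $c>1$, let $a_c=(2c-4)/(c+1)$. Direct expansion gives
$$(c+4)a_c-4-\frac{a_c}{c-1}=\frac{2(c^3-c^2-11c+12)}{c^2-1}. \tag{1}$$
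Let $\rho$ be the largest root of the cubic on the right, and set
$$a=a_\rho,\qquad b=2-2a,\qquad h=\frac a{\rho-1},\qquad p=0.7145.$$
Thus $(\rho+1)a=2\rho-4$ and $(\rho+4)a=4+h$. Define $\zeta$ and $m$ on $[0,1]$ by linear interpolation of the following values.

| $x$ | $0$ | $a$ | $p$ | $b$ | $1$ |
|---|---|---|---|---|---|
| $\zeta(x)$ | $1.555a$ | $a$ | $2-(\rho+1)p/2$ | $h$ | $0$ |
| $m(x)$ | $0$ | $2a$ | $(\rho-1)p-(\rho-3)h$ | $3a$ | $2$ |

Our algorithm TriAct⁺ is given in Figure 1.

```
if      z = x − y  then s_i ← q      {Case A}
else if z = y − x  then s_i ← r      {Case B}
else if z = x + y  then s_i ← s      {Case C}
else if z < ζ(x)   then s_i ← r      {Case D}
else if x ≥ p      then s_i ← q      {Case E}
else                    s_i ← s      {Case F}
```

**Figure 1.** Algorithm TriAct⁺ on a ring of length 2. In Cases D–F, $x+y+z=2$.

The analysis uses two more functions:
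$$P(x)=\rho x-(\rho-3)\min\{x,h\},\qquad
K(x)=\begin{cases}2+a+1.05(a-x)&0\le x\le a,\\ 2+a-0.48(x-a)&a\le x<p,\\ 2+\zeta(x)&p\le x\le1.\end{cases}$$
Checking the ends of the linear pieces (Appendix A) shows that
$$2x\le m(x)\le P(x)-x,\qquad m(x)\le2\le K(x)\le4-2x,\qquad K(x)+(\rho-1)x\le\rho+1. \tag{2}$$
The next lemma supplies the inequalities needed for each of the three actions.

**Lemma 1.** *Let $x,y,z\in[0,1]$. If $z\le\max\{\zeta(x),1-x\}$, then*
$$K(x)\ge2-z+m(z), \tag{3}$$
$$K(z)\le2(\rho-1)-(\rho-1)z-x. \tag{4}$$
*If $y\le1-x$, or if $x<p$ and $y\le2-x-\zeta(x)$, then*
$$K(x)\ge y+m(y), \tag{5}$$
$$K(y)+(\rho+1)y\le m(x)+\rho(2-x). \tag{6}$$
*If $x\ge p$ and $z\ge\zeta(x)$, then*
$$2(2-x-z)\le m(x)+(\rho-3)\min\{z,h\}. \tag{7}$$

**Proof.** We use the slopes listed in Appendix A.

*Inequalities (3) and (4).* The right side of (3) increases with $z$ and is at most 3. If $x<0.193$, then $K(x)>3$ and $x<\rho-3$, so (3) holds and (4) follows from (2). Otherwise $\zeta(x)\ge1-x$, and hence $z\le\zeta(x)$.

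For (3), it then suffices to take $z=\zeta(x)$. If $x\le a$, the right side is at most $2+a+1.891\cdot0.555(a-x)\le K(x)$. If $x\ge a$, it equals $2+\zeta(x)\le K(x)$.

Inequality (4) is equivalent to
$$E:=(K(z)-2-a)+(\rho-1)(z-a)+(x-a)\le0.$$
If $z\le a$, then $E=(x-a)-(\rho-2.05)(a-z)$, which is nonpositive for $x\le a$. For $x>a$, use $a-z\ge0.835(x-a)$ and $0.835(\rho-2.05)>1$. If $z>a$, then $x<a$, $z-a\le0.555(a-x)$, and $K(z)\le2+a-0.48(z-a)$. Thus $E\le0$ because $0.555(\rho-1.48)<1$.

*Inequalities (5) and (6).* If $y\le1-x$, apply (3) and (4) with $z=y$. The first implies (5). The second gives $K(y)+(\rho+1)y\le2\rho-3x$, which implies (6).

Otherwise let $Y=2-x-\zeta(x)$, and note that $Y>0.8$. The function $y+m(y)$ is increasing. The function $G(y)=K(y)+(\rho+1)y$ is less than $5.6$ on $[0,p)$, increases on $[p,1]$, and has $G(0.8)>5.7$. So it suffices to take $y=\min\{1,Y\}$. At $x=a$ we have $y=b$, and (5) and (6) are equalities. We compare the other values of $x$ with this one.

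For $x<a$ we have $0<y-b\le0.445(a-x)$. Then (5) follows from $2.346\cdot0.445<1.05$, and (6) follows from $(\rho+1-1.487)\cdot0.445<\rho-2$.

For $a<x<p$ we have $y>p$ and $b-y\ge0.164(x-a)$. Then (5) follows from $3.02\cdot0.164>0.48$, and (6) follows from $(\rho+1-2.011)\cdot0.164>\rho-2.89$.

*Inequality (7).* The identity $4-2x-2\zeta(x)-m(x)=(\rho-3)\min\{\zeta(x),h\}$ holds at $p$, $b$, and $1$, and hence on $[p,1]$. This proves (7) for $z=\zeta(x)$, and therefore for larger $z$. ∎

**Theorem 1.** *For $D=1$, the distance rule TriAct⁺ is $\rho$-competitive on every ring, where $\rho\approx3.249$ is the largest root of $\rho^3-\rho^2-11\rho+12=0$.*

**Proof.** Regard the ring as a continuous circle. We write the potential as a function $\Phi(t)$ of the location $t$ of $OPT$'s server.

If $s=r$, let $\Phi(t)=P(d(s,t))$. Otherwise take a shortest path from $r$ to $s$; if there are two, take the one specified below when this state was entered. Let $J$ be its initial segment of length $(m(x)+x)/\rho$, which is at most $x$ by (2). Define
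$$\Phi(t)=\min\{K(x),\ m(x)+\rho\,d(t,J)\}.$$
The potential is nonnegative and initially zero. We split each step into the migration of $OPT$ (part 1) and everything else (part 2).

**Analysis of part 1:**

The function $\Phi$ is $\rho$-Lipschitz. Hence a migration of $OPT$ increases it by at most $\rho$ times the cost of that migration.

**Analysis of part 2:**

Let $C$ be the online cost for the request $q$, and let $\Phi'$ be the new potential. Put $\tau=d(q,t)$ and $\Psi(t)=\Phi(t)+\rho\tau$. We must show that $\Phi'(t)\le\Psi(t)-C$ for every $t$. By the Lipschitz property, $\Psi(t)\ge\Phi(q)$.

Suppose that $u=d(s_i,q)>0$, and that a shortest path from $q$ to $s_i$ has been chosen. The point $q$ and its antipode cut the ring into a *front* half, containing this path, and a *back* half. By definition, $\Phi'(t)\le\max\{m(u),\rho\tau-u\}$ on the front half, and $\Phi'(t)\le\min\{K(u),m(u)+\rho\tau\}$ on the back half. It therefore suffices to find a number $W$ such that
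$$\begin{gathered}\Phi(q)-C\ge m(u),\qquad W-C\ge K(u),\qquad \Psi(t)-C\ge\rho\tau-u\ \text{ for all }t,\\ \Psi(t)\ge\min\{\Phi(q)+\rho\tau,\ W\}\ \text{ on the back half.}\end{gathered} \tag{8}$$

**Analysis for $x=0$ and for Case A:**

Let $x=0$. If $y=0$, nothing changes. Otherwise the server stays, $C=u=y$, and we choose any shortest path. Take $W=P(y)+\rho(2-2y)$. The first three conditions of (8) follow from (2) and $\Phi\ge0$. On the back half, either $d(s,t)\ge y$, so that $\Phi(t)\ge\Phi(q)$, or $d(s,t)=2-y-\tau<y$. In the latter case, $\Psi(t)\ge P(y)-\rho(y-d(s,t))+\rho\tau=W$.

Now let $x>0$. Since $\Phi\ge m(x)$, we have
$$\Psi(t)\ge m(x)+\rho\tau. \tag{9}$$
In Case A, $C=2y\le2x\le m(x)$, so $\Psi(t)-C\ge\rho\tau\ge P(\tau)=\Phi'(t)$.

**Lower bound of $\Psi$ for Cases B–F:**

In these cases $q$ lies on the longer arc between $r$ and $s$. Let $\tilde z$ and $\tilde y$ be its distances from $r$ and $s$ along that arc, so that $x+\tilde y+\tilde z=2$. Put
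$$W_r=m(x)+\rho\tilde z,\qquad W_s=(\rho-1)x+\rho\tilde y.$$
For $v\in\{r,s\}$ we have $W_v=m(x)+\rho\lambda_v$, where $\lambda_v$ is the distance traveled from $q$ toward $v$ along the arc until $J$ is met. In particular, $\Phi(q)=\min\{K(x),W_r,W_s\}$. On the half ring that leaves $q$ toward $v$,
$$\Psi(t)\ge\min\{\Phi(q)+\rho\tau,\ W_v\}. \tag{10}$$
For $\tau\ge\lambda_v$ this follows from (9). For $\tau<\lambda_v$ it follows from $d(t,J)\ge\min\{d(q,J),\lambda_v-\tau\}$.

**Analysis for Cases B and D:**

Here $u=z=\tilde z$ and $C=x+y\le2-z$, and (3) and (4) apply. Choose the path along the longer arc, and take $W=W_s$. The last condition of (8) is (10). The third follows from (9), since $m(x)-C\ge x-y\ge-z$. The second follows from (4), since $y\le\tilde y$ gives
$$W_s-C\ge2(\rho-1)-(\rho-1)z-x\ge K(z).$$
For the first, we have $K(x)-C\ge m(z)$ by (3), $W_r-C\ge(\rho-1)z\ge m(z)$, and $W_s-C\ge K(z)\ge m(z)$.

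**Analysis for Cases C and F:**

Here $C=u=y=\tilde y$, and (5) and (6) apply. Choose the path along the longer arc, and take $W=W_r$. The last two conditions of (8) follow from (9) and (10), and the second is exactly (6). For the first, we have $K(x)-y\ge m(y)$ by (5), $W_r-y\ge K(y)\ge m(y)$, and $W_s-y\ge(\rho-1)y\ge m(y)$.

**Analysis for Case E:**

Here $C=2y$. Either $2y\le m(x)$ or $y>x>h$. Hence (7) gives $C\le m(x)+(\rho-3)\min\{y,z,h\}$. Let $w=\max\{\tau,\min\{y,z\}\}$. By (9) and (10),
$$\Psi(t)-C\ge\min\{K(x)+\rho\tau,\ m(x)+\rho w\}-C\ge\min\{\rho\tau,P(w)\}\ge P(\tau)=\Phi'(t).$$

Summing both parts over all requests proves the theorem. ∎

## 4 Tightness among Distance Rules

We now show that no distance rule does better. The proof considers requests with $x=z$. Starting from $x=z=1/2$, it forces the rule to migrate to the previous request for larger and larger values of $x$, until that action becomes too expensive.

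**Theorem 2.** *Let $D=1$ and $c<\rho$. For every sufficiently large multiple $N$ of 4, no distance rule is $c$-competitive on the ring of $N$ equally spaced nodes.*

**Proof.** We may assume $c\ge3.24$. Suppose that a rule is $c$-competitive. All distances below are multiples of $\eta=2/N$, and all plays start from a trivial configuration.

A phase cannot have negative balance, because rotated copies of it could be repeated forever. Since the adversary can always finish, every play that ends with the servers at $s$ and $t$ has balance at least $2d(s,t)$.

When $s=r$, the rule must stay. Otherwise the requests $q,s$ form a phase that costs the rule $4y$ and the adversary $y$. Consequently, a play that ends with $s=r$ has balance at least $3d(s,t)$.

For $0<x\le1$ and $0\le z\le1$, let $\beta(x,z)$ be the infimum of the balances of plays that end as follows: $d(s,r)=x$, and the adversary is at distance $z$ from $r$ in the direction away from $s$. Rotations and reflections do not affect this value. We have
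$$2x\le\beta(x,0)\le(c-1)x.$$

For $0<x,y,z\le1$ with $x+y+z=2$, let $R(x,z)\in\{s,r,q\}$ denote the action of the rule. Each action has consequences:

- **(i)** If $R(x,z)=q$, then $2y\le\beta(x,0)+(c-3)z$.
- **(ii)** If $R(x,z)=r$, then $2z\le\beta(z,0)\le\beta(x,z)-2+z$, and $\beta(z,z')\le(c-2)x+(c-1)y$ for all $z'\le y$.
- **(iii)** If $R(x,z)=s$, then $2y\le\beta(y,0)\le\beta(x,z)-y$, and $\beta(y,z')\le\beta(x,0)+cz-y$ for all $z'\le z$.

For (i), the adversary serves $q$ from $r$, after which its balance must be at least $3z$. For the first assertions of (ii) and (iii), it serves $q$ from $q$. For the second assertion of (ii), it starts from the trivial configuration at $s$ and requests $r$, reaching balance $(c-1)x$. It then moves toward $q$ until it is at distance $z'$ from $q$, and serves $q$ from there, paying $y$ in total. For the second assertion of (iii), it approaches $q$ from $r$ in the same way, paying $z$.

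We claim that $R(\xi,\xi)=r$ for $\xi=\frac12,\frac12+\eta,\dots$, up to and including the first value greater than $a_c$. At that last value, (ii) gives
$$2+\xi\le\beta(\xi,\xi)\le2(c-1)-c\xi.$$
This means $\xi\le a_c$, a contradiction. It remains to prove the claim.

**Base of induction:**

For $\xi=1/2$ we have $y=1$, $\beta(\xi,0)\le(c-1)/2$, and $\beta(\xi,\xi)\le c-1/2<3$. Thus (i) excludes $q$, and (iii) excludes $s$.

**Step of induction:**

Suppose that $R(\xi,\xi)=r$, where $1/2\le\xi\le a_c<0.59$. Put $\kappa=2(c-1)-c\xi$ and $z=\xi+\eta$. We prove $R(x,z)=r$ first for $x=\xi$ and then for $x=\xi+\eta$. In each case $R(\xi,x)=r$ is already known, so (ii) gives
$$\beta(x,z)\le\kappa,\qquad\beta(x,0)\le\beta(\xi,x)-2+x\le\kappa-2+x.$$
Here $y=2-2\xi+O(\eta)$, and all constants in the $O$ notation are absolute.

If $R(x,z)=q$, then (i) gives $\xi\ge4-c-O(\eta)$, which is false for small $\eta$.

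Suppose that $R(x,z)=s$. By (iii),
$$\beta(y,0)\le\kappa-y,\qquad\beta(y,z')\le2c-6+3\xi+O(\eta)\quad\text{for }z'\le z. \tag{11}$$
Choose $z'$ as the largest multiple of $\eta$ strictly below $(4-y-\kappa)/(c-1)$, and put $y'=2-y-z'$. Then $z'=g+O(\eta)$ and $y'=2\xi-g+O(\eta)$, where
$$g=\frac{4-2c+(c+2)\xi}{c-1}.$$
In our ranges of $c$ and $\xi$, we have $0.9<2\xi-g<0.95$ and $0.05<g<0.28$. Hence $R(y,z')$ is defined, $z'\le z$, and $3y'>2+z'$.

By (i) and (11), $R(y,z')=q$ would imply $(c-1)z'\ge4-y-\kappa$, contrary to the choice of $z'$. Each of the other two actions implies $\beta(y,z')\ge2+z'$. Therefore (11) yields
$$2c-8+3\xi-g\ge-O(\eta).$$
The left side increases with $\xi$. At $\xi=a_c$ it equals the expression in (1), which is negative for $3.24\le c<\rho$ and does not depend on $\eta$. This is impossible for large $N$. Hence $R(x,z)=r$, and the claim follows. ∎

## 5 Lower Bounds beyond Distance Rules

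We first keep the three actions but allow arbitrary memory.

**Theorem 3.** *For $D=1$, no deterministic three-action algorithm has a competitive ratio below $3.174$ on the ring of 2000 equally spaced nodes.*

**Proof.** Let $c=3.174$. It suffices to produce, from every trivial configuration, a phase of positive online cost and nonpositive balance. The adversary therefore *wins* as soon as it can be at some $t$ with balance at most $2d(s,t)$.

The first request is at distance $0.315$. If the algorithm migrates, the adversary wins by staying. Otherwise we reach row 1 of the table below. Each row prescribes the next request $q$ through $(x,y,z)$, where $x+y+z=2$. It also asserts that, just before this request, the adversary can be at $r$ with balance at most $\mu$, or at $q$ with balance at most $\kappa$. In row 1, $\mu=(c-1)x$ and $\kappa=\mu+cz$.

| Row | $x$ | $y$ | $z$ | $\mu$ | $\kappa$ | $s_i=s$ | $s_i=r$ |
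|---|---|---|---|---|---|---|---|
| 1 | 0.315 | 1 | 0.685 | 0.68481 | 2.859 | win | row 2 |
| 2 | 0.685 | 0.821 | 0.494 | 1.544 | 2.54381 | row 3 | row 4 |
| 3 | 0.821 | 0.888 | 0.291 | 1.72281 | 2.290956 | win | win |
| 4 | 0.494 | 0.862 | 0.644 | 1.03781 | 2.643854 | row 5 | win |
| 5 | 0.862 | 0.918 | 0.220 | 1.781854 | 2.219866 | win | win |

In rows 1 and 2, the adversary can also be at $s$ with balance $\mu$, by serving all requests of the phase from that node. The last two columns follow from the adversary's moves used for (ii) and (iii).

If $s_i=s$, the adversary wins when $\kappa\le3y$. Otherwise it continues with $(x',\mu',\kappa')=(y,\ \kappa-y,\ \mu+cz-y)$ and any $z'\le z$.

If $s_i=r$, it wins when $\kappa\le2+z$. In rows 1 and 2 it continues with $(x',\mu',\kappa')=(z,\ \kappa-2+z,\ \mu+(c-1)y-x)$ and any $z'\le y$.

Finally, suppose that $s_i=q$. Every row satisfies $\mu+cz-2y\le3z$ and $\kappa-2y\le(5-c)z$, and the left sides bound the new balances at $r$ and $q$. The adversary now requests $r,q,r,q,\dots$, so the algorithm can use only these two nodes. If it does not follow the request $r$, the balance at $r$ is at most $2z$. If it follows $r$ but not the next request $q$, the balance at $q$ is at most $(5-c)z+cz-3z=2z$. In both cases the adversary wins. If the algorithm follows both requests, the situation recurs with both balances reduced by $(4-c)z$, so the adversary eventually wins. ∎

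An unrestricted algorithm can exploit nodes lying between the requests. We therefore use a ring with two long edges. Its mirror symmetry gives the adversary two nodes from which to start its main phase, and this reduces the loss incurred in returning to a start.

**Theorem 4.** *For $D=1$, there is a weighted ring with 16 nodes on which no deterministic online algorithm has a competitive ratio below $3.139$.*

**Proof.** Let $\ell=7.28$, $\varepsilon=0.139$, and $c=3+\varepsilon$. Take paths $U=u_0\cdots u_8$ and $V=v_0\cdots v_6$ with unit edges. Join them by edges $u_0v_0$ and $u_8v_6$ of length $\ell$. The ring has length $2\ell+14>3\ell$, and
$$d(u_j,v_k)=\ell+7-|j+k-7|.$$
Let $f(v)$ be the distance from $v$ to $\{v_0,v_6\}$. From every trivial configuration, at a node $v$, we construct a phase ending at some node $v'$ whose online cost $ON$ and adversary cost $OFF$ satisfy
$$ON-3\,OFF\ge\varepsilon\big(OFF+f(v')-f(v)\big). \tag{12}$$
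Every phase has $ON\ge1$, so summing (12) over phases proves the theorem.

**Phases starting outside $\{v_0,v_6\}$:**

Request a neighbor $v'$ of $v$ on a shortest path to $\{v_0,v_6\}$. Let $\delta=d(v,v')$, and let $w$ be the new online server. The adversary can be at either $v$ or $v'$ with $OFF=\delta$.

If $d(w,v')\ge\delta$, finish at $v'$. Then $ON\ge3\delta$ and $f(v')=f(v)-\delta$. If $d(w,v')<\delta$, then $w$ lies at or beyond $v'$, and $d(v,w)\ge\delta$ because the ring is longer than $3\delta$. Finishing at $v$ then gives $ON\ge4\delta$. In both cases (12) holds.

**Phases starting in $\{v_0,v_6\}$:**

By symmetry, we start at $v_0$. The phase has six possible endings, labeled E1–E6.

*Step 1.* Request $u_0$. The adversary can be at $v_0$ or $u_0$ with $OFF=\ell$. If the algorithm migrates into $U$, finish at $v_0$, with $ON\ge4\ell$ (E1). If it migrates to $v_k$ with $k\ge1$, finish at $u_0$, with $ON\ge3\ell+3$ (E2). Otherwise it remains at $v_0$.

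*Step 2.* Request $u_8$. After serving it, the algorithm has paid $2\ell+6$. The adversary can be at any node of $U$ with $OFF=\ell+8$, by serving the first request from $u_0$ and the second from that node. Using $v_0$ in place of $u_0$, it can be at any node of $V$ with $OFF=2\ell+6$.

If the new online server is $v_k$, finish at its antipode $u_{7-k}$, with $ON\ge4\ell+20+k$ (E3). If it is $u_j$, the algorithm has paid at least $3\ell+6+\min\{j,8-j\}$. This bound, the adversary's costs, and $f$ are invariant under the reflection $u_j\leftrightarrow u_{8-j}$, $v_k\leftrightarrow v_{6-k}$. We may thus assume $j\le4$.

*Step 3.* Request $v_5$. After serving it, the algorithm has paid at least
$$4\ell+13+j-|j-2|.$$
The adversary can be at $v_5$ with $OFF=2\ell+6$, or at $u_8$ with $OFF=2\ell+9$.

If the new online server is $u_k$, finish at $v_5$. Then
$$ON\ge6\ell+27+j-|j-2|+|j-k|-2|k-2|\ge6\ell+21,$$
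because $|j-2|\le2$ and $j+|j-k|-2|k-2|\ge k-2|k-2|\ge-4$ (E4).

*Step 4.* Otherwise the new server is some $v_k$. Request $u_8$. The migration and this service cost
$$d(u_j,v_k)+d(v_k,u_8)\ge2\ell+6+\min\{j,2-j\}.$$
So the algorithm has now paid at least $6\ell+19-|j-2|+\min\{2j,2\}\ge6\ell+17$. The adversary can be at $u_8$ with $OFF=2\ell+9$, or at $v_5$ with $OFF=3\ell+7$.

If the algorithm remains in $V$, finish at $u_8$, with $ON\ge8\ell+17$ (E5). Otherwise it pays at least $\ell$ to enter $U$, and we request $v_5$, which costs it at least $\ell+1$. If it then remains in $U$, finish at $v_5$, with $ON\ge10\ell+20$ (E6). If it returns to $V$, request $u_8$ and repeat this paragraph.

Each repetition adds at least $4\ell+1$ to $ON$, and adds $\ell+1$ to both values of $OFF$. Since $4\ell+1>c(\ell+1)$, repetitions preserve (12), and endless repetition itself gives a ratio above $c$.

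It remains to check (12) for the six endings.

| Ending | $v'$ | $OFF$ | $ON-3\,OFF$ is at least | $OFF+f(v')$ is at most |
|---|---|---|---|---|
| E1 | $v_0$ | $\ell$ | 7.28 | 7.28 |
| E2 | $u_0$ | $\ell$ | 3 | 14.56 |
| E3 | $u_{7-k}$ | $\ell+8$ | $3.28+k$ | $23.56+k$ |
| E4 | $v_5$ | $2\ell+6$ | 3 | 21.56 |
| E5 | $u_8$ | $2\ell+9$ | 4.56 | 30.84 |
| E6 | $v_5$ | $3\ell+7$ | 6.28 | 29.84 |

In every row, the fourth column exceeds $0.139$ times the fifth. ∎

## 6 Concluding Remarks

For unit page size, redrawing the decision regions of TriAct lowers its ratio on rings from 3.326 to $\rho\approx3.249$, and no choice of regions lowers it further. The optimal ratio over all rings lies in $[3.174,\rho]$ for three-action algorithms and in $[3.139,\rho]$ for all deterministic algorithms. We do not claim that these last two lower bounds are tight. It would be interesting to determine whether migrating to nodes other than the last two requests improves the optimal ratio on rings.

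## Appendix A

To six decimal places,
$$\rho=3.248898,\qquad a=0.587869,\qquad b=0.824262,\qquad h=0.261403.$$
The values at the breakpoints are as follows. The left limit of $K$ at $p$ is $2.527086$.

| $x$ | $0$ | $a$ | $p$ | $b$ | $1$ |
|---|---|---|---|---|---|
| $\zeta(x)$ | 0.914136 | 0.587869 | 0.482081 | 0.261403 | 0 |
| $m(x)$ | 0 | 1.175738 | 1.541775 | 1.763607 | 2 |
| $P(x)-x$ | 0 | 1.256995 | $m(p)$ exactly | 1.788618 | 2.183835 |
| $K(x)$ | 3.205132 | 2.587869 | 2.482081 | 2.261403 | 2 |

The slopes, to four decimal places, are as follows.

| | $[0,a]$ | $[a,p]$ | $[p,b]$ | $[b,1]$ |
|---|---|---|---|---|
| $\zeta$ | −0.5550 | −0.8354 | −2.0105 | −1.4875 |
| $m$ | 2.0000 | 2.8906 | 2.0210 | 1.3451 |
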